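# Exact Sampling of Invariant Laws from Trajectory Data: Diffusions on the Torus with Unknown Bounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** One trajectory of a diffusion on the flat torus is observed. The dimension is arbitrary, the diffusion coefficient is a known constant, and the drift is an unknown measurable function in a known bounded, weak-\* closed class. We show that the trajectory can be converted into an infinite sequence of independent samples of the invariant law, with no error. At every drift interior to the class, the observation time per sample converges almost surely to an explicit constant, and no exact sampler is faster. The constant is the largest ratio, over competing drifts, of the relative entropy of the invariant laws to the relative entropy rate of the paths. For potentials with a known Lipschitz bound it is the best constant in an inequality of Onofri type, and it stays bounded as the Lipschitz bound grows if and only if the dimension is at most two. When no bound on the drift is known, exact sampling is possible if and only if the dimension is one. The main tool is a regeneration rule, accurate to any polynomial order, that does not use the drift. We do not bound the computation or the mean of the waiting times.

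## 1 Introduction

Suppose that a trajectory of a diffusion has been recorded, that the drift is unknown, and that independent samples of the invariant law are wanted. Xu and Ishikawa (2026) ask what a sampler can add to the recorded frames, and how it should use the dynamics in the data. Their backward Kolmogorov transport moves particles with estimated eigenpairs of the generator. Its error bound has terms for the time horizon, the spectral truncation and the estimation. Two questions come before the choice of any such method. Must a sampler built from a trajectory have an error at all? If not, how much trajectory does one sample cost? We answer both for diffusions on the torus.

Exact methods in continuous spaces assume access to the model, through its drift (Beskos and Roberts, 2005) or its transition kernel (Lee et al., 2014). For an unknown chain that can only be watched, exact sampling is known on finite state spaces (Asmussen et al., 1992; Lovász and Winkler, 1995; Propp and Wilson, 1998). These methods cut the record into independent pieces at its returns to a state, and a diffusion in dimension two or more does not return to a given point.

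Splitting supplies artificial returns (Nummelin, 1978), but locating them requires the transition density (Mykland et al., 1995). Bertail and Clémençon (2006) substitute an estimate of that density, so their pieces are only as independent as the estimate is accurate. Optimal conversion rates have been studied for a known target (Elias, 1972), and for independent input with an error in total variation (Axelrod et al., 2022). We know of no published exact sampler for a diffusion with an unknown nonparametric drift.

We prove three results. First, for any known bounded, weak-\* closed class of drifts, one sampler turns the trajectory into an exactly independent sequence with exactly the invariant law $\pi_b$. It needs no smoothness, reversibility or stationary start. If the drift $b$ is interior to the class, in the sense of Section 2, the time per sample converges almost surely to
$$
\mathsf c(b)=\sup_{b'\ne b}\frac{\mathrm{KL}(\pi_b\|\pi_{b'})}{\frac14\int|b-b'|^2\,d\pi_b},
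$$
where $b'$ ranges over the class. No exact sampler does better at that drift (Theorem 4.1). Second, for Lipschitz potentials we identify $\mathsf c$ with an Onofri constant. It is at least the usual price $2/\lambda_1$ of one effective sample, where $\lambda_1$ is the spectral gap, and in dimension three or more it grows polynomially with the Lipschitz bound of the class (Corollary 4.2). Third, the bound on the drift can be dropped in dimension one and in no other dimension (Theorem 4.3).

The construction rests on the short-time dynamics. Over a time $\delta^2$ and a distance of order $\delta$, the transition density equals the Brownian one up to a relative error $O(\delta)$. A rejection step designed for Brownian motion therefore reduces the memory of the starting point by a factor $O(\delta)$, and $m$ such steps reduce it by $O(\delta)^m$. This cuts the trajectory into short, almost independent pieces without estimating anything. The idea is related to the use of quasi-stationary laws in parallel replica dynamics and trajectory splicing (Le Bris et al., 2012; Perez et al., 2016), where the dynamics can be simulated. The small error that remains is removed by the recursion of Keane and O'Brien (1994).

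## 2 Setting and notation

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, and let $\mathbb P_{b,x}$ be the law of the solution of
$$
dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=x,
$$
where $b$ is bounded and measurable. We write $P_t$ for the semigroup, $p^b_t$ for the transition density, $g_t=p^0_t$, and $\pi_b$ for the invariant law and its density. The observer knows a class $\mathcal B$ that contains $b$. Except in Theorem 4.3 we assume:

**(A)** $\mathcal B$ is a weak-\* closed subset of $\{b\in L^\infty(\mathbb T;\mathbb R^d):\|b\|_\infty\le K\}$.

The weak-\* topology makes $\mathcal B$ a compact metric space, with a distance denoted by $\mathrm{dist}$. A drift $b$ is *interior* if, for each smooth function $\psi$, we have $b+\epsilon\nabla\psi\in\mathcal B$ for all small $|\epsilon|$. The main examples are the whole ball and the reversible class $\{-\nabla V:\mathrm{Lip}\,V\le K\}$. In both, every member with $\|b\|_\infty<K$ is interior.

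**Definition 2.1.** Let $\mathcal F_t$ be generated by $(X_s)_{s\le t}$ and by independent auxiliary randomness. An *exact sampler* consists of stopping times $\tau_1\le\tau_2\le\cdots$ and $\mathcal F_{\tau_n}$-measurable points $Y_n\in\mathbb T$ with the following property. Under $\mathbb P_{b,x}$, for every $b\in\mathcal B$ and every $x$, the times are almost surely finite and $Y_1,Y_2,\dots$ are independent with law $\pi_b$.

The requirement concerns the joint law of the outputs. They need not be independent of the trajectory. We set
$$
H(b,b')=\mathrm{KL}(\pi_b\|\pi_{b'}),\qquad R(b,b')=\frac14\int|b-b'|^2d\pi_b,\qquad \mathsf c(b)=\sup_{b'\in\mathcal B\setminus\{b\}}\frac{H(b,b')}{R(b,b')},
$$
with $\sup\emptyset=0$. By Girsanov's theorem, $R$ is the relative entropy of the path laws per unit time. The largest integrated autocorrelation time is
$$
t_{\rm ac}(b)=\sup\Big\{2\int_0^\infty\langle f,P_tf\rangle_{\pi_b}\,dt\ :\ \pi_b(f)=0,\ \pi_b(f^2)=1\Big\}.
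$$
For a reversible diffusion it equals $2/\lambda_1$.

**Notation.** A *frame* is a value $X_t$. Constants $C$ and the symbols $O$ and $o$ are uniform in $b\in\mathcal B$ and in the starting point. Limits are taken as $n\to\infty$. The *output measure* of a procedure that may abort is $E\mapsto\mathbb P(\text{no abort, output}\in E)$. Inequalities between measures hold on every set, and $\preceq$ is the order of quadratic forms.

## 3 The exact sampler

The sampler produces blocks of $n$ points. We first build a procedure whose output measure lies below $\pi_b^{\otimes n}$ for every drift in the class. We then supply the missing mass.

### 3.1 Regeneration without the drift

Let $\delta$ and $m$ be the powers of two such that
$$
\tfrac12<\delta\,e^{(\log n)^{3/4}}\le1,\qquad 20\le m\,(\log n)^{-1/4}<40 .
$$
Put $\ell=m\delta^2$. Divide $\mathbb T$ into $J=\delta^{-d}$ cubes $Q_1,\dots,Q_J$ of side $\delta$. Let $g_*$ be the infimum of $g_{\delta^2}$ on $Q_a\times Q_a$, which does not depend on $a$.

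On each interval $[s,s+\ell]$ with $s\in\ell\mathbb Z$ we perform a *trial*. Its *type* is the index $a$ with $X_s\in Q_a$. Draw independent uniform variables $U_1,\dots,U_m$ on $[0,1]$. The trial *succeeds* if, for every $i\le m$,
$$
X_{s+i\delta^2}\in Q_a\qquad\text{and}\qquad U_i\le \frac{g_*}{g_{\delta^2}(X_{s+(i-1)\delta^2},X_{s+i\delta^2})}.
$$
This rule does not involve $b$. Define $S(x,dy)=\mathbb P_{b,x}(\text{success},X_\ell\in dy)$ and $\bar S=P_\ell-S$. Let $\nu_a$ be the normalisation of $\int_{Q_a}S(x,\cdot)\,\pi_b(dx)$.

**Lemma 3.1 (Regeneration).** There is a number $q=\exp(-O((\log n)^{1/4}))$, depending only on $n$ and $d$, such that for large $n$ and all $x\in Q_a$,
$$
S(x,\mathbb T)\ge q,\qquad (1-n^{-10})\,\nu_a\le\frac{S(x,\cdot)}{S(x,\mathbb T)}\le(1+n^{-10})\,\nu_a .
$$

Put $L=\lceil(\log n)^2/q\rceil$. The numbers $J$, $L$, $1/q$ and $1/\ell$ are all $n^{o(1)}$, and $L^3\ell\to0$.

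The *label* at a time in $\ell\mathbb Z$ is the type of the latest success among the last $L$ trials. If they all fail, the label is $1$. Let $Z_i\in\mathbb R^J$ be the vector of label frequencies in the time interval $(i-1,i]$. For the stationary process define
$$
w=w(b)=\mathbb EZ_0,\qquad D=\mathrm{diag}(w)-ww^\top,\qquad\Gamma=\sum_{i\in\mathbb Z}\mathrm{Cov}(Z_0,Z_i).
$$
Finally, let $\mu_a$ be the normalisation of $\sum_{i=0}^{L-1}\nu_a\bar S^i$.

**Lemma 3.2 (Labels).** For large $n$ the following hold.

1. $\sum_aw_a\mu_a\le(1+n^{-10})\pi_b$, and $q\delta^d/C\le w_a\le CL\delta^d$.
2. $\mathrm{KL}(w(b)\|w(b'))\le H(b,b')+o(1)$, and $w_a(b')/w_a(b)\le(1+o(1))\sup\pi_{b'}/\pi_b$ uniformly in $a$.
3. $\Gamma\preceq(t_{\rm ac}(b)+o(1))\,D$.
4. Given labels $a_1,\dots,a_n$, there is a procedure, not involving $b$, that performs $L^3n$ trials and has output measure at most $(1+n^{-7})\,\mu_{a_1}\otimes\dots\otimes\mu_{a_n}$. If each label $a$ occurs at most $2nw_a$ times, it aborts with probability at most $n^{-1+o(1)}$.

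The trials in part 4 take time $L^3\ell n=o(n)$. To first order, the whole cost is therefore that of producing $n$ independent labels with law $w$.

### 3.2 A dominated block

Let $\hat w$ be the label frequencies over a time $T$. Labels drawn independently from $\hat w$ would have normalised counts with asymptotic covariance $D+(n/T)\Gamma$ instead of $D$. Xu and Ishikawa (2026) find the same kind of inflation for coefficients computed from an independent sample. We avoid it by prescribing the counts and adding only the missing covariance
$$
\Sigma=D-(n/T)\Gamma\qquad\text{on }\mathsf H=\Big\{z\in\mathbb R^J:\sum_az_a=0\Big\}.
$$
Regenerating a sample from its sufficient statistic follows Axelrod et al. (2022), and rounding a Gaussian vector to obtain counts follows Carter (2002). Here the comparison with the multinomial law must hold at every point, including its far tails. Write $\mathrm{Mult}_b(k)$ for the multinomial probability of the count vector $k$, with parameters $n$ and $w(b)$.

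**Algorithm 1 (One block).** The inputs are $n$, a reference drift $b_0\in\mathcal B$, an open neighbourhood $\mathcal N$ of $b_0$, a budget $\gamma$, a dyadic lag $h\le1$, and numbers $\eta,v>0$. Put $T=\lceil\gamma n\rceil$.

1. From a segment of duration $o(n)$, compute an estimate $\hat\Sigma$ of $\Sigma$ with spectrum in $[v,1]$, as in Appendix C.
2. On the next $T$ units of time compute $\hat w$. For $b'\in\mathcal B$, let $\mathcal L(b')$ be the product of $p_h^{b'}/p_h^{b_0}$ over consecutive frames at lag $h$ in this segment.
3. Draw $\zeta\sim N(0,\hat\Sigma)$. Obtain $k\in\mathbb Z^J$ by rounding the first $J-1$ coordinates of $n\hat w+\sqrt n\,\zeta$ and imposing $\sum_ak_a=n$.
4. Abort unless all of the following hold:
   - (T1) $|\zeta|\le n^{0.01}$;
   - (T2) $|k_a/(nw_a(b_0))-1|\le2\eta$ for all $a$;
   - (T3) $\mathcal L(b')\le\mathrm{Mult}_{b'}(k)$ for all $b'\in\mathcal B\setminus\mathcal N$.
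5. Arrange $k_a$ copies of each label $a$ in uniformly random order. Apply Lemma 3.2(4) to the continuation of the trajectory.
6. Abort with probability $3n^{-1/30}$. Otherwise return the $n$ points.

**Proposition 3.3 (Domination).** Let $b_0\in\mathcal B$ and $\gamma>\max\{\mathsf c(b_0),t_{\rm ac}(b_0)\}$. There are choices of the other inputs, and a neighbourhood $\mathcal N'$ of $b_0$, such that for all large $n$:

1. Algorithm 1 uses finitely many frames, at deterministic times in $[0,(\gamma+o(1))n]$.
2. Its output measure satisfies $\mathsf M_{b,x}\le(1-n^{-1/30})\,\pi_b^{\otimes n}$ for every $b\in\mathcal B$ and every $x$.
3. For $b\in\mathcal N'$ it aborts with probability at most $5n^{-1/30}$.

A poor choice of $b_0$ thus causes aborts, but it never places too much mass on any set.

### 3.3 Completion

**Lemma 3.4 (Completion).** Fix $n$. Let $(r_b)_{b\in\mathcal B}$ be probability densities on $\mathbb T^n$, bounded above and below by positive constants and continuous in $b$ for the supremum norm. There is a procedure that, under every $\mathbb P_{b,z}$, stops in almost surely finite time and returns a point with density $r_b$. The family may depend measurably on a known parameter, provided that the bounds and the continuity are uniform in it.

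When Algorithm 1, started at $x$, aborts, we apply the lemma to the normalisation of $\pi_b^{\otimes n}-\mathsf M_{b,x}$. The block then has law $\pi_b^{\otimes n}$ exactly. The completion may be very slow, but with growing blocks it is almost surely called only finitely often.

## 4 Cost analysis

**Theorem 4.1 (Optimal exact sampling).** Assume (A).

1. There is an exact sampler such that, for every $b\in\mathcal B$ and $x\in\mathbb T$,
$$
\limsup_{n\to\infty}\frac{\tau_n}n\le\max\{\mathsf c(b),t_{\rm ac}(b)\}<\infty\qquad\mathbb P_{b,x}\text{-almost surely}.
$$
2. Every exact sampler satisfies $\liminf_n\tau_n/n\ge\mathsf c(b)$, $\mathbb P_{b,x}$-almost surely, for every $b\in\mathcal B$ and $x\in\mathbb T$.
3. If $b$ is interior, then $\mathsf c(b)\ge t_{\rm ac}(b)$. Hence the sampler of part 1 satisfies $\tau_n/n\to\mathsf c(b)$ almost surely, and it is optimal at all interior drifts simultaneously.

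The autocorrelation time is what the ratio $H/R$ gives for infinitesimal changes of the drift. An exact sampler must also account for distant drifts, under which the observed trajectory is unlikely but possible.

**Corollary 4.2 (Reversible diffusions).** Let $\mathcal B=\{-\nabla V:\mathrm{Lip}\,V\le K\}$. Fix $V$ with $\mathrm{Lip}\,V<K$, and let $\pi_V\propto e^{-V}$. The optimal time per exact sample is
$$
\mathsf c_K(V)=4\sup_\psi\frac{\log\int e^\psi d\pi_V-\int\psi\,d\pi_V}{\int|\nabla\psi|^2d\pi_V},
$$
where $\psi$ ranges over the nonconstant functions with $\mathrm{Lip}(V-\psi)\le K$. Moreover:

1. $\mathsf c_K(V)\ge2/\lambda_1$. If every invariant law $\pi'$ of the class satisfies the logarithmic Sobolev inequality $\mathrm{KL}(\mu\|\pi')\le\frac1{2\alpha}\int|\nabla\log(\mu/\pi')|^2d\mu$, then $\mathsf c_K(V)\le2/\alpha$.
2. As $K\to\infty$, $\mathsf c_K(V)$ has a finite limit if $d\le2$. If $d\ge3$, it is at least a positive multiple of $K^{d-2}(\log K)^{1-d}$.
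3. For $d=2$ and $V=0$ the limit is $1/(4\pi)$, whereas $2/\lambda_1=1/(2\pi^2)$. Here $\pi=3.14\ldots$.

The supremum is the best constant in an inequality of the type proved by Onofri (1982) on the sphere. Part 3 shows that exact samples can cost strictly more than one autocorrelation time each, even in the absence of barriers.

**Theorem 4.3 (No known bound).** If $d=1$, there is an exact sampler for the class of all bounded measurable drifts. If $d\ge2$, no procedure started from a fixed point returns, in almost surely finite time, even one point with law $\pi_V$ for every smooth $V$.

## 5 Concluding remarks

On the torus, a bound on the drift is enough to remove every error from sampling with trajectory data. At interior drifts the price of doing so is $\mathsf c(b)$. Fine spatial structure costs nothing to first order, because short pieces of the trajectory reproduce it. The cost comes from the weights of the labels.

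Several questions remain open. The rate is asymptotic and almost sure, and we have not shown that the waiting times are integrable. Test (T3) and the completion are not computationally efficient. At a drift that is not interior, the two bounds of Theorem 4.1 may differ. The proofs use compactness of the state space and do not cover confining potentials on $\mathbb R^d$.

## A Preliminary results

**Lemma A.1.**

1. For each $t>0$, $p_t^b(x,y)$ is positive and jointly continuous in $(b,x,y)$.
2. $p^b_t(x,y)=(1+O(\sqrt t))\,g_t(x,y)$ for $t\le1$ and $|x-y|\le\sqrt{dt}$.
3. The density $\pi_b(y)$ is positive and jointly continuous, and $|p_t^b(x,y)/\pi_b(y)-1|\le Ce^{-t/C}$ for $t\ge1$.

*Proof.* For bounded measurable drifts, $p_t^b$ is the sum of the Duhamel series (Portenko, 1990). Its term of order zero is $g_t$. With $s_{j+1}=t$ and $z_{j+1}=y$, its term of order $j$ is
$$
\int_{0<s_1<\dots<s_j<t}\int_{\mathbb T^j}g_{s_1}(x,z_1)\prod_{i=1}^jb(z_i)\cdot\nabla_{z_i}g_{s_{i+1}-s_i}(z_i,z_{i+1})\,dz\,ds .
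$$
Since $|\nabla g_s|\le Cs^{-1/2}g_{2s}$, this term is at most $(CK\sqrt t)^j\lfloor j/2\rfloor!^{-1}g_{2t}(x,y)$ in absolute value. This proves part 2. Positivity follows from part 2 and the Chapman–Kolmogorov equation.

The term of order $j$ pairs $b^{\otimes j}$ with an element of $L^1(\mathbb T^j)$. That element is continuous in $(x,y)$, because small time increments make a uniformly small contribution. Bounded weak-\* convergence of $b$ implies that of $b^{\otimes j}$, which proves part 1. Part 3 follows from Doeblin's theorem and compactness. ∎

We use two consequences without further comment. The joint law of finitely many frames at fixed times changes by a factor tending to one as $\mathrm{dist}(b,b')\to0$, uniformly in the starting point. Time averages of bounded functions of finitely many neighbouring frames have mean square error $O(1/t)$.

For dyadic $h\le1$, define
$$
R_h(b;b_0,b')=h^{-1}\,\mathbb E\log\frac{p_h^{b_0}}{p_h^{b'}}(X_0,X_h),
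$$
where $X$ is stationary with drift $b$.

**Lemma A.2.**

1. The functions $t_{\rm ac}$, $H$ and $R_h$ are continuous, and $R_h(b_0;b_0,b')\uparrow R(b_0,b')$ as $h\downarrow0$.
2. For each $\rho>0$ and each integer $t\ge1$ there is an estimator $\hat b\in\mathcal B$ with $\mathbb P_{b,x}(\mathrm{dist}(\hat b,b)\ge\rho)\le C_\rho/t$. It takes finitely many values and uses finitely many frames in $[0,t]$.
3. $\mathsf c(b)\le C$, and $\mathsf c(b)\ge t_{\rm ac}(b)$ if $b$ is interior.

*Proof.* (1) Consider the operator on $L^2(dx)$ with kernel $(p_t^b(x,y)-\pi_b(y))\sqrt{\pi_b(x)/\pi_b(y)}$. It has norm at most $Ce^{-t/C}$, and it is continuous in $b$ for each $t>0$. Its time integral plus the adjoint has $t_{\rm ac}(b)$ as the top of its spectrum, so $t_{\rm ac}$ is continuous. Continuity of $H$ and $R_h$ follows from Lemma A.1.

Start the diffusions with drifts $b_0$ and $b'$ from $\pi_{b_0}$. Then $R_h(b_0;b_0,b')$ is the relative entropy of the laws of $(X_0,X_h,\dots,X_1)$. It increases to the relative entropy of the path laws on $[0,1]$, which is $R(b_0,b')$.

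(2) By part 1, the stationary expectations $b\mapsto\mathbb Ef(X_0,X_h)$, with $f$ continuous and $h$ dyadic, separate the points of $\mathcal B$. By compactness, finitely many of them form a vector $\Phi$ such that $|\Phi(b)-\Phi(b')|\ge4\epsilon>0$ whenever $\mathrm{dist}(b,b')\ge\rho$. Take a finite subset of $\mathcal B$ whose image is $\epsilon$-dense in $\Phi(\mathcal B)$. Return the element whose image is nearest to the vector of time averages, and apply Chebyshev's inequality.

(3) Let $\mu=\pi_bP_1^{b'}$. By data processing, $\mathrm{KL}(\pi_b\|\mu)\le R(b,b')$. All the densities involved lie in $[1/C,C]$, so relative entropy is comparable to squared $L^2$ distance. By Lemma A.1(3), the identity $\pi_b-\pi_{b'}=\sum_{i\ge0}(\pi_b-\mu)P_i^{b'}$ gives $\|\pi_b-\pi_{b'}\|_2\le C\|\pi_b-\mu\|_2$. Hence $H\le CR$.

Now let $b$ be interior. Take a bounded $f$ with $\pi_b(f)=0$ and $\pi_b(f^2)=1$, and let $u=\int_0^\infty P_tf\,dt$. Then $u\in W^{2,p}$ for all finite $p$, $(\Delta+b\cdot\nabla)u=-f$, and $\pi_b(fu)=\pi_b(|\nabla u|^2)$. For $b'=b+\epsilon\nabla\psi$, the invariance of $\pi_{b'}$ gives
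$$
\pi_{b'}(f)=\epsilon\,\pi_{b'}(\nabla\psi\cdot\nabla u)=\epsilon\beta+o(\epsilon),\qquad\beta=\pi_b(\nabla\psi\cdot\nabla u).
$$
The variational formula for relative entropy yields
$$
H(b,b')\ge-\log\pi_{b'}(e^{-\epsilon\beta f})=\epsilon^2\beta^2/2+o(\epsilon^2).
$$
Thus $\mathsf c(b)\ge2\beta^2/\pi_b(|\nabla\psi|^2)$. Letting $\psi\to u$ in $W^{1,2}$ gives $\mathsf c(b)\ge2\pi_b(fu)$. The supremum over bounded $f$ is $t_{\rm ac}(b)$. ∎

The next lemma is the expansion of Nagaev (1957), with the remainder in the form that we need.

**Lemma A.3.** Let $(\omega_i)$ be a Markov chain with kernel $\mathsf P$ and invariant law $\mathfrak m$, such that $\|\mathsf P^i(\omega,\cdot)-\mathfrak m\|_{\rm TV}\le C_0e^{-i/C_0}$ for all $\omega$. Let $F$ be a complex function with $\mathfrak m(F)=0$. Put
$$
s=\|F\|_\infty,\qquad u=\|F\|_{L^2(\mathfrak m)},\qquad\sigma^2(F)=\mathfrak m(F^2)+2\sum_{i\ge1}\mathfrak m(F\,\mathsf P^iF).
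$$
If $s\le s_0$, then from every initial state
$$
\mathbb E\exp\sum_{i=1}^TF(\omega_i)=(1+O(s))\exp\Big(\frac T2\sigma^2(F)+O(Tsu^2)\Big).
$$
The number $s_0>0$ and the implied constants depend only on $C_0$.

*Proof.* The expectation is $M^T1$, where $M\phi=\mathsf P(e^F\phi)$. On bounded functions, $M$ is an $O(s)$ perturbation of $\mathsf P$. It therefore has a simple isolated eigenvalue $\lambda=1+O(s)$, with an eigenfunction $\phi=1+O(s)$ normalised by $\mathfrak m(\phi)=1$, and $M^T1=(1+O(s))\lambda^T$. The eigenvalue equation gives
$$
\lambda-1=\mathfrak m((e^F-1)\phi),\qquad(I-\mathsf P)\phi=\mathsf P((e^F-1)\phi)-(\lambda-1)\phi .
$$
By interpolation between $L^1$ and $L^\infty$, $(I-\mathsf P)^{-1}$ is bounded on centred functions in $L^2(\mathfrak m)$. Using the two identities alternately, we obtain $\lambda-1=O(u)$, then $\|\phi-1\|_2=O(u)$, then $\lambda-1=O(u^2)$, and then
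$$
\Big\|\phi-1-\sum_{i\ge1}\mathsf P^iF\Big\|_2=O(su).
$$
The first identity now gives $\log\lambda=\sigma^2(F)/2+O(su^2)$. ∎

## B Proofs of the regeneration lemmas

*Proof of Lemma 3.1.* For $x\in Q_a$, the measure $S(x,\cdot)$ has density $A^m(x,\cdot)$, where $A$ is the kernel on $Q_a\times Q_a$ given by
$$
A(x,y)=g_*\,\frac{p^b_{\delta^2}(x,y)}{g_{\delta^2}(x,y)}=g_*\,(1+O(\delta)).
$$
Since $g_*\delta^d\ge c_d>0$, we may take $q=(c_d/2)^m$.

The Hilbert distance between positive functions $f$ and $f'$ is the oscillation of $\log(f/f')$. Birkhoff (1957) proved that a positive linear map whose image has diameter $\Delta$ contracts this distance by the factor $\tanh(\Delta/4)$. Here $\Delta=O(\delta)$. Hence $A^m(x,\cdot)$ and $A^m(x',\cdot)$ are at distance at most $(C\delta)^m\le n^{-19}$. After normalisation to probability densities, their ratio lies between $e^{-n^{-19}}$ and $e^{n^{-19}}$. The measure $\nu_a$ is a mixture of these normalised densities, which proves the claim. ∎

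*Proof of Lemma 3.2.* (1) Consider the stationary process. On the event that the latest success has type $a$ and is followed by exactly $i$ failures, the current position has the measure $(\int_{Q_a}S(x,\cdot)\,\pi_b(dx))\bar S^i$. Summing over $a$ and $i<L$ gives
$$
\sum_aw_a^0\mu_a\le\pi_b ,
$$
where $w^0_a$ is the probability that the last $L$ trials contain a success and the latest one has type $a$. Clearly $q\,\pi_b(Q_a)\le w_a^0\le L\,\pi_b(Q_a)$. Also $w_a=w_a^0$ for $a\ne1$, and $0\le w_1-w_1^0\le(1-q)^L\le e^{-(\log n)^2}$. Both claims follow.

(2) A label is a function of the path on an interval of length $L\ell$ and of auxiliary variables. By data processing,
$$
\mathrm{KL}(w(b)\|w(b'))\le H(b,b')+L\ell R(b,b').
$$
On this interval, the density of the stationary law with drift $b'$ relative to the one with drift $b$ is $(\pi_{b'}/\pi_b)(X_0)\,e^{N+\langle N\rangle/2}$. Under the former law, $N$ is a martingale with $\langle N\rangle\le2K^2L\ell$. The event $N>\sqrt{L\ell}\log n$ has probability at most $e^{-(\log n)^2/C}$, which is negligible against $w_a(b')$. Since $\sqrt{L\ell}\log n\to0$, the ratio bound follows.

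(3) Both quadratic forms vanish on constant vectors. Take $\xi\in\mathbb R^J$ with $\xi\cdot w=0$ and $\xi^\top D\xi=1$. Let $G_j$ be the coordinate of $\xi$ indexed by the label at time $j\ell$. Then $\mathbb EG_0^2=1$ and
$$
\xi^\top\Gamma\xi=\ell\sum_{j\in\mathbb Z}\mathbb EG_0G_j .
$$
Define $f(x)=\mathbb E[G_0\mid X_0=x]$ and $f^-(x)=\mathbb E[G_0\mid X_{-L\ell}=x]$. Both are centred and have norm at most one in $L^2(\pi_b)$. By the Markov property, $\mathbb EG_0G_j=\langle f,P_{(j-L)\ell}f^-\rangle_{\pi_b}$ for $j\ge L$.

Fix $s>0$ and put $\kappa(x,y)=p_s^b(x,y)/\pi_b(y)$. Then
$$
P_s(f^--f)(x)=\mathbb E\big[G_0\,(\kappa(x,X_{-L\ell})-\kappa(x,X_0))\big].
$$
The kernels $\kappa$ are equicontinuous over $\mathcal B$, and $L\ell\to0$. By the Cauchy–Schwarz inequality, the right side is $o(1)$ uniformly in $x$, $\xi$ and $b$. Equicontinuity also gives $\sup_{t\le\ell}\|P_{s+t}-P_s\|=o(1)$.

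The terms with $|j|\ell\le s+L\ell$ contribute at most $2s+o(1)$. In the others, exponential decay of the semigroup allows us to replace $f^-$ by $f$ and the sum by an integral, with total error $o(1)$. Hence
$$
\xi^\top\Gamma\xi\le2\int_0^\infty\langle f,P_tf\rangle_{\pi_b}dt+4s+o(1)\le t_{\rm ac}(b)+4s+o(1).
$$
Since $s$ is arbitrary, part 3 follows.

(4) After each success, draw an independent $I$, uniform on $\{0,\dots,L-1\}$. If the next $I$ trials fail, call the position at their end a *candidate*, and give it the type of that success. For $i=1,\dots,n$, output the earliest unused candidate of type $a_i$. Abort if the $L^3n$ trials do not yield enough candidates.

The output depends only on the positions at times in $\ell\mathbb Z$, the success indicators and the variables $I$. Modify the chain of positions and indicators by replacing $S(x,\cdot)$ with $S(x,\mathbb T)\nu_a$ for $x\in Q_a$. By Lemma 3.1, the true law of the $L^3n\le n^2$ steps is at most $(1+n^{-10})^{n^2}\le1+n^{-7}$ times the modified law.

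In the modified chain, a *tour* of type $a$ starts from $\nu_a$ and moves by $\bar S$ until a trial succeeds. It records the type of that success, but not the position after it. The chain can be built from independent stacks of independent tours, one stack for each type, by taking the next unused tour of the required type after each success. Attach a variable $I$ to each tour. The successive candidates in stack $a$ are then independent with law $\mu_a$, and different stacks are independent. Unless it aborts, the procedure returns prescribed initial segments of these sequences. This proves the bound on the output measure.

For the abort probability, count only the candidates with $I=0$, in the true chain. By Lemma A.1, the expected number of type $a$ is at least
$$
L^3n\cdot\frac{q\delta^d}{CL}\ge\frac{nL\delta^d(\log n)^2}{C}.
$$
By part 1 this exceeds $4nw_a$. The variance is at most $CL^3n/\ell=n^{1+o(1)}$, by exponential mixing. Chebyshev's inequality and a union bound over the $J$ types finish the proof. ∎

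## C Proof of the domination bound

We prove Proposition 3.3.

**Choice of the inputs.** Choose $\epsilon\in(0,1/2)$ with $t_{\rm ac}(b_0)<(1-2\epsilon)\gamma$. A small $\eta\in(0,1/4)$, depending only on $\epsilon$, $\gamma$ and $\mathcal B$, is fixed below. Let $\mathcal N$ be an open neighbourhood of $b_0$ on which $t_{\rm ac}<(1-2\epsilon)\gamma$ and both $\pi_b/\pi_{b_0}$ and its inverse are below $1+\eta/2$. By Lemma 3.2, for $b\in\mathcal N$ and large $n$,
$$
\Big|\frac{w_a(b)}{w_a(b_0)}-1\Big|\le\eta,\qquad\Omega:=\frac nT\,\Gamma\preceq(1-\epsilon)D. \tag{1}
$$
On $\mathsf H$ we have $(\min_aw_a)I\preceq D\preceq I$. Hence $\Sigma=D-\Omega$ has spectrum in $[v,1]$, where $v=\epsilon q\delta^d/C=n^{-o(1)}$.

**The estimate of $\Sigma$.** Use $\lceil\sqrt n\rceil$ windows of duration $\lceil(\log n)^2\rceil+2$, each preceded by a gap of the same duration. By Lemma A.1(3), their joint law is at most twice that of independent stationary windows. Estimate the entries of $w$ and of $\mathbb EZ_0Z_i^\top$, for $0\le i\le(\log n)^2$, by averaging over the windows. By Hoeffding's inequality, all errors are at most $n^{-1/8}$ outside an event of probability at most $e^{-n^{1/5}}$. Larger lags contribute $O(n^{-10})$ to $\Gamma$.

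Form the plug-in estimate of $\Sigma$ and compress it to $\mathsf H$. Project it, in Frobenius norm, onto the convex set of symmetric operators with spectrum in $[v,1]$. For $b\in\mathcal N$ the result satisfies
$$
\mathbb P\big(\|\hat\Sigma-\Sigma\|>n^{-0.1}\big)\le e^{-n^{1/5}}. \tag{2}
$$
Part 1 of the proposition is now clear. Test (T3) is measurable, because both of its sides are continuous in $b'$.

**Reduction to counts.** We claim that for all $b\in\mathcal B$, all $x$ and all count vectors $k$,
$$
\mathbb P_{b,x}(\text{step 4 accepts }k)\le(1+n^{-1/30})\,\mathrm{Mult}_b(k). \tag{3}
$$
Given (3), a label sequence $(a_1,\dots,a_n)$ arises in step 5 with probability at most $(1+n^{-1/30})\prod_iw_{a_i}$. The Markov property and parts 1 and 4 of Lemma 3.2 then give
$$
\mathsf M_{b,x}\le(1-3n^{-1/30})(1+n^{-1/30})(1+n^{-7})(1+n^{-10})^n\,\pi_b^{\otimes n},
$$
which implies part 2. To prove (3) we use the standard bound
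$$
\mathrm{Mult}_b(k)\ge(n+1)^{-J}\exp\big(-n\,\mathrm{KL}(k/n\|w(b))\big). \tag{4}
$$

**Drifts outside $\mathcal N$.** Condition on the position at the start of step 2. Since $\mathcal L(b)$ is a likelihood ratio, (T3) bounds the left side of (3) by
$$
\mathbb P_b\big(\mathcal L(b)\le\mathrm{Mult}_b(k)\big)=\mathbb E_{b_0}\big[\mathcal L(b);\ \mathcal L(b)\le\mathrm{Mult}_b(k)\big]\le\mathrm{Mult}_b(k).
$$

**Drifts in $\mathcal N$.** Write $w=w(b)$, $U=\sqrt n(\hat w-w)$ and $z=(k-nw)/\sqrt n$. Let $\omega_i$ consist of the path and the trial variables on $[i-2,i]$. Since $L\ell<1$, $Z_i$ is a function of $\omega_i$. The chain $(\omega_i)$ satisfies the hypothesis of Lemma A.3, with a constant independent of $n$ and $b$. For $\xi\in\mathbb C^J$ put $F=(\sqrt n/T)\,\xi\cdot(Z-w)$. Conditionally on step 1, and provided that $\|F\|_\infty\le s_0$,
$$
\mathbb Ee^{\xi\cdot U}=(1+O(\|F\|_\infty))\exp\Big(\tfrac12\xi^\top\Omega\xi+O(T\|F\|_\infty\|F\|_2^2)\Big). \tag{5}
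$$
We distinguish two ranges of $z$.

*The tail, $|z|>n^{0.02}$.* We may assume that $k$ satisfies (T2). By (1), $|k_a/(nw_a)-1|\le4\eta$ for all $a$. Put
$$
\chi^2=\sum_az_a^2/w_a\ge|z|^2,\qquad\theta=\frac1{1-\epsilon},\qquad\xi_a=\frac{\theta z_a}{w_a}.
$$
Then $\xi\cdot w=0$ and $\|F\|_\infty\le4\theta\eta/\gamma$. Jensen's inequality gives $\|F\|_2^2\le n\theta^2\chi^2/T^2$, and (1) gives $\xi^\top\Omega\xi\le\theta\chi^2$. If $\eta$ is small, (5) yields
$$
\mathbb Ee^{\xi\cdot U}\le C\exp\big((\theta/2+C_1\eta)\chi^2\big),
$$
where $C_1$ does not depend on $\eta$.

If $k$ is accepted, then (T1) gives $|U-z|\le n^{0.01}+1$. Since $|\xi|\le\chi\,n^{o(1)}$, it follows that $\xi\cdot U\ge(\theta-o(1))\chi^2$. By Markov's inequality, the left side of (3) is at most
$$
C\exp\big(-(\theta/2-C_1\eta-o(1))\chi^2\big).
$$
A Taylor expansion gives $n\,\mathrm{KL}(k/n\|w)\le(1/2+C_2\eta)\chi^2$, with $C_2$ absolute. Also $J\log(n+1)=o(\chi^2)$. Fix $\eta$ so small that, in addition, $(C_1+C_2)\eta<(\theta-1)/2$. Then (4) proves (3) in this range.

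*The centre, $|z|\le n^{0.02}$.* Let $B_k$ be the set of $y\in\mathsf H$ for which $nw+\sqrt n\,y$ is rounded to $k$. It contains $z$ and has diameter $n^{-1/2+o(1)}$. Ignoring the tests, the left side of (3) is at most $\mathbb P(U+\zeta\in B_k)$.

Let $\varphi_A$ denote the centred Gaussian density on $\mathsf H$ with covariance $A$. Given step 1, the density of $U+\zeta$ at $y\in B_k$ is
$$
\mathbb E\varphi_{\hat\Sigma}(y-U)=c_J\int_{\mathsf H}e^{\frac12\xi^\top\hat\Sigma\xi-\xi\cdot y}\,\mathbb Ee^{\xi\cdot U}\,d\alpha,\qquad\xi=D^{-1}y+\mathrm i\alpha .
$$
This is Fourier inversion on a shifted contour, with its normalising constant $c_J$. Note that $|D^{-1}y|\le n^{0.02+o(1)}$.

Suppose first that $\|\hat\Sigma-\Sigma\|\le n^{-0.1}$. For $|\alpha|\le n^{0.03}$, the errors in (5) are $O(n^{-0.41})$, and $\xi^\top(\hat\Sigma-\Sigma)\xi=O(n^{-0.04})$. Since $\Sigma+\Omega=D$, the integrand equals
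$$
(1+O(n^{-0.04}))\exp\big(-\tfrac12y^\top D^{-1}y-\tfrac12\alpha^\top D\alpha\big).
$$
For $|\alpha|>n^{0.03}$, its modulus is at most its value at $\alpha=0$ times $e^{-v|\alpha|^2/2}$. The integral of this last factor over the region is at most $\exp(-n^{0.06-o(1)})$, because $J$ and $1/v$ are $n^{o(1)}$. Since $\int_{\mathsf H} e^{-\alpha^\top D\alpha/2}d\alpha\ge1$, the density is at most $(1+O(n^{-0.04}))\varphi_D(y)$.

By (2), the remaining outcomes of step 1 add at most $e^{-n^{1/5}}v^{-J/2}$ to the unconditional density. This is negligible against $\varphi_D(y)\ge\exp(-n^{0.04+o(1)})$.

Finally, $\min_aw_a\ge n^{-o(1)}$ and
$$
n\,\mathrm{KL}(k/n\|w)=\tfrac12z^\top D^{-1}z+O(n^{-0.44+o(1)}).
$$
Stirling's formula therefore gives $\mathrm{Mult}_b(k)=(1+O(n^{-0.4}))\int_{B_k}\varphi_D$. As $0.04>1/30$, this completes the proof of (3).

**The abort probability.** For $b'\notin\mathcal N$ we have $R(b_0,b')>0$, and hence $\gamma R(b_0,b')>H(b_0,b')$. By Lemma A.2(1), the open sets
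$$
\{b':\gamma R_h(b_0;b_0,b')>H(b_0,b')\}
$$
increase as $h\downarrow0$ and cover the compact set $\mathcal B\setminus\mathcal N$. Fix $h$ for which one of them covers it. By continuity there are $\beta>0$ and a neighbourhood $\mathcal N'\subset\mathcal N$ of $b_0$ such that
$$
\gamma R_h(b;b_0,b')\ge H(b,b')+3\beta\qquad(b\in\mathcal N',\ b'\notin\mathcal N).
$$

Let $b\in\mathcal N'$. The functions $\log(p_h^{b_0}/p_h^{b'})$ form a compact set for the supremum norm. A finite net and Chebyshev's inequality show that, with probability $1-O(1/n)$,
$$
-\log\mathcal L(b')\ge n\,(H(b,b')+2\beta)\qquad\text{for all }b'\notin\mathcal N .
$$
With probability $1-n^{-1/2+o(1)}$, (T1) holds and $|k/n-w(b)|\le2n^{-1/4}$. On this event (T2) holds by (1), and $k_a\le2nw_a(b)$. Moreover, (4) and Lemma 3.2 give
$$
-\log\mathrm{Mult}_{b'}(k)\le n\,(H(b,b')+o(1))
$$
uniformly in $b'$. Thus (T3) holds as well. Step 5 aborts with probability at most $n^{-1+o(1)}$, and step 6 with probability $3n^{-1/30}$. This proves part 3. ∎

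## D Proofs of the main results

*Proof of Lemma 3.4.* We follow the recursion of Keane and O'Brien (1994). Put $r^0=r$, and suppose that $r^j$ has the stated properties. By Lemma A.2(2) there is an estimator $\hat b_j$ such that
$$
s^j_b:=\mathbb E_{b,z}\,r^j_{\hat b_j}\le\tfrac32\,r_b^j\qquad\text{for all }b\text{ and }z.
$$
The estimator uses finitely many frames, so $s^j_b$ is continuous in $b$, uniformly in $z$. Put $r^{j+1}=2r^j-s^j$. This is a family of probability densities between $r^j/2$ and $2r^j$. It has the stated properties, with the observed point $z$ as a further known parameter. The estimators can be chosen independently of all such parameters, so the dependence on them is measurable.

By induction, $r=\sum_{j<i}2^{-j-1}s^j+2^{-i}r^i$. The last term has mass $2^{-i}$, so
$$
r_b=\sum_{j\ge0}2^{-j-1}s_b^j . \tag{6}
$$
Draw $j$ with probability $2^{-j-1}$, compute $\hat b_j$, and return a point drawn from the known density $r^j_{\hat b_j}$. By (6), the result has density $r_b$. ∎

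*Proof of Theorem 4.1.* Part 3 and the finiteness in part 1 follow from Lemma A.2.

**Exact blocks.** Fix a large $n$ in Proposition 3.3. The algorithm uses finitely many frames and $\mathsf M_{b,x}\le\pi_b^{\otimes n}$. The density of $\mathsf M_{b,x}$ is therefore continuous in $b$ for the supremum norm, uniformly in $x$. By Proposition 3.3(2), the family
$$
r_{b,x}=\frac{\pi_b^{\otimes n}-\mathsf M_{b,x}}{1-\mathsf M_{b,x}(\mathbb T^n)}
$$
satisfies the hypotheses of Lemma 3.4. Apply that lemma after an abort, from whatever point the trajectory has reached. The resulting block has law $\pi_b^{\otimes n}$ for every $b\in\mathcal B$ and every $x$.

**The infinite sequence.** Write $\bar{\mathsf c}=\max\{\mathsf c,t_{\rm ac}\}$. For each rational $\gamma$ and each $b_0$ with $\bar{\mathsf c}(b_0)<\gamma$, choose $\rho>0$ such that the neighbourhood $\mathcal N'$ contains the ball of radius $3\rho$ about $b_0$. By the Lindelöf property, there is a countable list $(b_l,\gamma_l,\rho_l)_{l\ge1}$ of such triples with the following property. Whenever $\gamma>\bar{\mathsf c}(b)$ is rational, some $l$ has $\gamma_l=\gamma$ and $\mathrm{dist}(b,b_l)<\rho_l$.

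Block $i$ has size $n_i=i^{60}$. Let the integers $l_i\ge0$ tend to infinity so slowly that two conditions hold whenever $l_i\ge1$:

- For each $l\le l_i$, Proposition 3.3 applies to triple $l$ at size $n_i$, with duration at most $(\gamma_l+1/l_i)n_i$.
- An estimator $\hat b$ that uses time $i^3$ has error less than $\min_{l\le l_i}\rho_l$, except with probability at most $i^{-2}$.

The second condition can be met by Lemma A.2(2). At the start of block $i$, compute $\hat b$ from new data. Among the indices $l\le l_i$ with $\mathrm{dist}(\hat b,b_l)<2\rho_l$, select one with the least $\gamma_l$, and run the corresponding exact block. If there is no such index, apply Lemma 3.4 directly to $\pi_b^{\otimes n_i}$. Given the entire past, each block has law $\pi_b^{\otimes n_i}$. Their concatenation is therefore an exact sampler.

Fix $b$ and a rational $\gamma>\bar{\mathsf c}(b)$. Suppose that $i$ is large and that $\hat b$ has the stated accuracy. Then some index with budget $\gamma$ is eligible. The selected index $l$ thus has $\gamma_l\le\gamma$ and $\mathrm{dist}(b,b_l)<3\rho_l$, and its algorithm aborts with probability at most $5n_i^{-1/30}=5i^{-2}$.

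By the Borel–Cantelli lemma, almost surely all but finitely many blocks take time at most $(\gamma+o(1))n_i$. The others take finite time. Since $n_i=o(n_1+\dots+n_{i-1})$, we obtain $\limsup_n\tau_n/n\le\gamma$. This proves part 1.

**The lower bound.** We use the change of measure from Stein's lemma in hypothesis testing. Fix $b'\ne b$, and write $H=H(b,b')$ and $R=R(b,b')$. Let $0<\gamma<H/R$, and choose $\epsilon>0$ with $\gamma(R+\epsilon)<H-\epsilon$. Let $\Lambda_t$ be the density of $\mathbb P_{b,x}$ relative to $\mathbb P_{b',x}$ on $\mathcal F_t$. Define
$$
E_n=\Big\{\tau_n\le\gamma n,\quad\log\Lambda_{\gamma n}\le\gamma n(R+\epsilon),\quad\sum_{i=1}^n\log\frac{\pi_b}{\pi_{b'}}(Y_i)\ge n(H-\epsilon)\Big\}\in\mathcal F_{\gamma n}.
$$
Exactness under $b'$ and Markov's inequality give $\mathbb P_{b',x}(E_n)\le e^{-n(H-\epsilon)}$. Hence
$$
\mathbb P_{b,x}(E_n)\le e^{\gamma n(R+\epsilon)-n(H-\epsilon)},
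$$
which is summable. Under $\mathbb P_{b,x}$, the second condition in $E_n$ holds for all large $n$ almost surely, by Girsanov's formula and the ergodic theorem. So does the third, by exactness under $b$ and the law of large numbers. Therefore $\tau_n>\gamma n$ for all large $n$, almost surely. A countable family of pairs $(b',\gamma)$ gives part 2. ∎

*Proof of Corollary 4.2.* For $b=-\nabla V$ and $b'=-\nabla(V-\psi)$ we have
$$
H=\log\pi_V(e^\psi)-\pi_V(\psi),\qquad R=\tfrac14\pi_V(|\nabla\psi|^2).
$$
This gives the formula. Part 1 follows from Theorem 4.1(3) and from the logarithmic Sobolev inequality for $\pi_{V-\psi}$, applied to $\mu=\pi_V$.

For part 2 let $d\le2$, $\pi_V(\psi)=0$ and $E=\pi_V(|\nabla\psi|^2)$. Sobolev's inequality for $d=1$, and Trudinger's for $d=2$, give $\pi_V(e^{\psi^2/(C_VE)})\le2$. Thus $\psi$ is centred and sub-Gaussian, and $\log\pi_V(e^\psi)\le C_V'E$. So $\mathsf c_K(V)$, which increases with $K$, is bounded.

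For $d\ge3$, take $\psi=\frac K2(\rho-|x|)_+$ with $\rho=8dK^{-1}\log K$. As $K\to\infty$,
$$
\log\pi_V(e^\psi)\ge d\log K-C_V,\qquad\pi_V(\psi)\to0,\qquad E\le C_VK^2\rho^d .
$$
This gives the stated growth.

For part 3 we use two published results on the unit square torus. The Moser–Trudinger inequality states that $\log\int e^\psi\le\frac1{16\pi}\int|\nabla\psi|^2+C$ for centred $\psi$, and that the coefficient cannot be lowered (Fontana, 1993). Hence the limit is at least $1/(4\pi)$. The inequality also shows that, for $0<\rho<8\pi$, the functional $\frac12\int|\nabla\psi|^2-\rho\log\int e^\psi$ has a minimiser among centred functions. This minimiser solves
$$
\Delta\psi+\rho\Big(\frac{e^\psi}{\int e^\psi}-1\Big)=0 .
$$
Lin and Lucia (2006) prove that on the square torus this equation has only constant solutions for $0<\rho\le8\pi$. The minimum is therefore zero. Letting $\rho\uparrow8\pi$ shows that the limit is at most $1/(4\pi)$. Finally, $\lambda_1=4\pi^2$. ∎

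*Proof of Theorem 4.3.* Let $d\ge2$, and suppose that such a procedure exists, with stopping time $\tau$ and output $Y$. Choose $t$ such that $\mathbb P_{0,x}(\tau\le t)\ge3/4$. Let $B_\epsilon$ be the ball of radius $\epsilon$ about a point different from $x$. Choose a smooth $V_\epsilon$ supported in $B_\epsilon$ with $\pi_{V_\epsilon}(B_\epsilon)\ge1/2$. The event
$$
\{\tau\le t,\quad X\text{ avoids }B_\epsilon\text{ on }[0,t],\quad Y\notin B_\epsilon\}
$$
has the same probability for the potentials $0$ and $V_\epsilon$. For the potential $0$, points are polar and $Y$ is uniform, so this probability is at least $3/4-o(1)$ as $\epsilon\to0$. For $V_\epsilon$, exactness bounds it by $1/2$. This is a contradiction.

Let $d=1$. For a continuous function $B$ on $[0,1]$ with $B(0)=0$, extended by $B(y+1)=B(y)+B(1)$, define the density
$$
r_B(y)\propto e^{B(y)}\int_y^{y+1}e^{-B(z)}dz .
$$
Then $\log r_B$ is Lipschitz in $B$ for the supremum norms, and $r_B=\pi_b$ when $B(y)=\int_0^yb$.

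We use local time to obtain a Gaussian observation of $B$, a device related to the coupling of Dalalyan and Reiß (2006). Let $\mathfrak l_t(y)$ be the occupation density of $X$ on $[0,t]$. For $M>0$ put
$$
\hat B_M(y)=\frac1M\int_0^\infty\mathbf 1\{X_t\in[0,y],\ \mathfrak l_t(X_t)<M\}\,dX_t .
$$
The integrand vanishes once $\min_y\mathfrak l_t(y)\ge M$, which happens in almost surely finite time by recurrence. The occupation formula gives
$$
\int_0^\infty f(X_t)\mathbf 1\{\mathfrak l_t(X_t)<M\}\,dt=M\int_0^1f
$$
for bounded $f$. The drift part of $\hat B_M$ is therefore $B$. The martingale parts at $y$ and $y'$ have the deterministic total covariation $(2/M)\min(y,y')$, so they are jointly Gaussian. Hence $\hat B_M$ has the law of $B+\sqrt{2/M}\,W'$, where $W'$ is a standard Brownian motion.

Now repeat the recursion of Lemma 3.4 with $s^j_B=\mathbb E\,r^j_{B+\sqrt{2/M_j}\,W'}$. Suppose that $B\mapsto\log r_B^j$ is uniformly continuous for the supremum norms. Its domain is a normed space, so its modulus of continuity $\omega$ grows at most linearly. By dominated convergence, for large $M_j$,
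$$
s_B^j\le r_B^j\;\mathbb E\exp\omega\big(\sqrt{2/M_j}\,\|W'\|_\infty\big)\le\tfrac32\,r^j_B\qquad\text{for all }B.
$$
The map $B\mapsto\log s^j_B$ also has modulus $\omega$. Thus $r^{j+1}=2r^j-s^j\ge r^j/2$ again has a uniformly continuous logarithm. Identity (6) follows and yields one exact sample, from any starting point and for any bounded drift. Repeating the procedure gives an exact sampler, by the strong Markov property. ∎
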